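\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diverg}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\D}{\mathcal D}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},leftmargin=*}

\begin{document}

\title[When is the normalized gradient a gradient?]{When is the normalized gradient a gradient?\\ Differentiability in nonsmooth minimal-time mean field games}
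\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In minimal-time mean field games with Lipschitz dynamics and $\mathbf C^{1,1}$ state constraints, agents follow the normalized gradient of the value function, an object defined without differentiating that function. We ask whether almost every agent sees a true gradient when the initial distribution is absolutely continuous. The answer is positive, in every dimension, if the maximal speed is, up to a fixed Lipschitz factor, subdifferentiable in space outside a countably $1$-rectifiable set. In the plane, this covers every speed with one-sided directional derivatives. The answer is negative in general. We construct a planar game with convolution interaction, whose only nonsmooth coefficient is a Lipschitz kernel, and an equilibrium in which the value function is nondifferentiable at almost every agent during a whole time interval. For other interactions, this happens in all equilibria. These examples show that rectifiability cannot be replaced by finite length and that, from dimension three on, a concave kink along a $\mathbf C^1$ hypersurface can be enough for the failure.
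\end{abstract}

\keywords{Mean field games, minimal time, state constraints, normalized gradient, sensitivity relations, rectifiability.}
\subjclass[2020]{49N80, 35Q89, 49N60, 49J52, 28A75}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe a continuum of agents, each solving an optimal control problem that depends on the distribution of the others. In deterministic games, the velocity of the population is formally a function of the gradient of the value function $\varphi$. Since $\varphi$ is in general only Lipschitz continuous, and the distribution $m_t$ may be singular, giving a meaning to this velocity is one of the main steps in deriving the MFG system.

We consider the model for crowd motion of Mazanti and Santambrogio \cite{MS}. Agents move in a domain $\bar\Omega$ with speed at most $K(m_t,x)$ and minimize their arrival time at a target $\Gamma$. The expected continuity equation is
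\begin{equation}\label{eq:CE}
\partial_t m-\diverg\Bigl(m\,K(m_t,x)\frac{\nabla\varphi}{|\nabla\varphi|}\Bigr)=0 .
\end{equation}
In \cite{MS}, the quotient is defined through the superdifferential of $\varphi$. Dweik and Mazanti \cite[Theorem~3.30]{DM} then proved that $\varphi$ is differentiable along optimal trajectories, so that \eqref{eq:CE} holds literally. Both results use semiconcavity. They require $\mathbf C^{1,1}$ regularity of the speed in space, and also $\Gamma=\partial\Omega$, which removes the state constraint. For constrained games with fixed horizon, differentiability on the support of $m$ was studied in \cite{CCC} by means of fractional semiconcavity.

Sadeghi Arjmand and Mazanti treated speeds that are only Lipschitz continuous in space, first without state constraints \cite{SMmulti} and then with them \cite{SM}. They replace $\nabla\varphi/|\nabla\varphi|$ by a \emph{normalized gradient} $\widehat{\nabla\varphi}$, the opposite of the unique direction of maximal descent, and prove that it exists along optimal trajectories. Whether $\varphi$ is semiconcave, or differentiable along all optimal trajectories, is left open in \cite[Section~4.2]{SMmulti}.

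For the game, however, exceptional trajectories do not matter, and this leads to the question studied here. \emph{If $m_0$ is absolutely continuous, is $\varphi$ differentiable along the trajectory of almost every agent?} In other words, is the normalized gradient really needed in the MFG system? Rademacher's theorem gives no answer, because a wall can put the whole crowd in single file.

Our first main result is positive. Under the assumptions of \cite{SM} and for absolutely continuous $m_0$, Theorem~\ref{thm:main} shows that the part of $m_t$ outside $\Gamma$ on which $\varphi$ is not differentiable gives no mass to any Lipschitz curve. This part vanishes if, up to a fixed Lipschitz factor, $K(\mu,\cdot)$ is subdifferentiable outside a countably $1$-rectifiable set. For the usual interaction
\begin{equation}\label{eq:conv}
K(\mu,x)=a(x)\,g\Bigl(\int_{\bar\Omega}\chi(x-x')\eta(x')\,d\mu(x')\Bigr),
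\end{equation}
in which we have included a Lipschitz terrain factor $a$, this applies when $g$ and $\chi$ are Lipschitz and differentiable. In the plane, one-sided directional derivatives suffice (Corollary~\ref{cor:conv}). Walls and arbitrary closed targets are allowed. The words ``almost every'' cannot be removed: a wall can destroy differentiability along an optimal trajectory even when the speed is smooth (Proposition~\ref{prop:wall}).

Our second main result is that the answer is negative in the generality of \cite{SM}. Theorem~\ref{thm:conv} gives a planar game of the form \eqref{eq:conv}, with $\chi$ Lipschitz and $\Omega,a,g,\eta,m_0$ smooth, and an equilibrium in which almost no agent sees a gradient during an interval of time. Theorem~\ref{thm:all} gives games, not of convolution type, in which this happens for all equilibria. It shows that rectifiability cannot be weakened to finite length, and that the planar result on one-sided derivatives is false in every dimension $d\ge3$. These examples also answer the two questions of \cite{SMmulti} in the negative.

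The positive result rests on a propagation principle, Theorem~\ref{thm:prop}. Transporting supergradients backward and subgradients forward along an optimal trajectory is the classical idea behind sensitivity relations. See in particular \cite{CFS,CS}, which deal with unconstrained problems whose Hamiltonian is semiconvex in the state. Here we only need, at almost every time, a lower first-order expansion of the speed along one line transversal to the front, and this line may depend measurably on time. The role of curves is in the spirit of the work of Alberti and Marchese \cite{AM} on differentiability with respect to singular measures. The counterexamples combine the geometry of head waves from seismology with fractal formations, one of which is a variant of Whitney's example \cite{W}.

Section~\ref{sec:def} describes the model and the hypotheses, and Section~\ref{sec:prelim} collects preliminary results. The propagation principle is proved in Section~\ref{sec:prop} and applied to the MFG system in Section~\ref{sec:MFG}. Section~\ref{sec:ex} contains the counterexamples.

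\section{Notations and definitions}\label{sec:def}

\subsection{General notations}

We write $d_A$ for the distance to a set $A$, $\mathcal H^1$ for the one-dimensional Hausdorff measure, and $\mathcal P(X)$ for the Borel probability measures on $X$, with the weak topology. A subset of $\R^d$ is called \emph{rectifiable} if it is covered by countably many Lipschitz curves and an $\mathcal H^1$-null set.

The notation $\partial_vf(x)$ stands for the two-sided derivative of $r\mapsto f(x+rv)$ at $0$. We say that $f$ has \emph{one-sided derivatives} at $x$ if the right derivative of this map exists for every $v$. A function $f:\bar\Omega\to\R$ is \emph{subdifferentiable} at $x$ if, for some $p\in\R^d$,
\[
f(x')\ge f(x)+p\cdot(x'-x)+o(|x'-x|)\qquad\text{as }\bar\Omega\ni x'\to x .
\]
Differentiability at boundary points is also understood relative to $\bar\Omega$.

\subsection{The optimal control problem and the mean field game}

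Let $\Omega\subset\R^d$, $\Gamma\subset\bar\Omega$, and $k:\R_+\times\bar\Omega\to\R_+$. A Lipschitz curve $\gamma$ in $\bar\Omega$ is \emph{admissible} if $\dot\gamma=k(t,\gamma)u$ almost everywhere for some control $u$ with $|u|\le1$. The problem $\OCP(k)$ consists in reaching $\Gamma$ as early as possible. Its value $\varphi(t,x)$ is the least time needed when starting from $x$ at time $t$, and $\Opt(k,t,x)$ is the set of optimal trajectories, kept constant before departure and after arrival.

Let $K:\mathcal P(\bar\Omega)\times\bar\Omega\to\R_+$. Given $Q\in\mathcal P(\mathbf C(\R_+;\bar\Omega))$, we denote by $m_t$ the law of $\gamma(t)$ under $Q$ and set $k(t,x)=K(m_t,x)$. The measure $Q$ is an \emph{equilibrium} of $\MFG(K)$, with initial condition $m_0$, if $Q$-almost every $\gamma$ belongs to $\Opt(k,0,\gamma(0))$. Whenever an equilibrium is given, $m_t$, $k$, and $\varphi$ refer to it.

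\subsection{Hypotheses}

The first seven hypotheses are those of \cite{SM}.
\begin{enumerate}[label={\textup{(H\arabic*)}},series=hyp]
\item $\Omega$ is nonempty, open, bounded, and connected.
\item $\Gamma$ is a nonempty closed subset of $\bar\Omega$.
\item $\partial\Omega$ is of class $\mathbf C^{1,1}$. Its outward normal is denoted by $\mathbf n$.
\item $k$ is continuous, with values in an interval $[K_{\min},K_{\max}]\subset(0,+\infty)$.
\item $k(t,\cdot)$ is Lipschitz continuous, uniformly in $t$.
\item $K$ is continuous, with values in an interval $[K_{\min},K_{\max}]\subset(0,+\infty)$.
\item $K(\mu,\cdot)$ is Lipschitz continuous, uniformly in $\mu$.
\end{enumerate}
Under (H1)--(H3), (H6), and (H7), equilibria exist for every $m_0$ \cite[Proposition~3.6]{SM}, and their speeds $k$ satisfy (H4) and (H5). We add two hypotheses.
\begin{enumerate}[resume*=hyp]
\item The restriction of $m_0$ to $\bar\Omega\setminus\Gamma$ is absolutely continuous.
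\item $K(\mu,x)=a(x)K_1(\mu,x)$, where $a$ is positive and Lipschitz continuous and, for every $\mu$, the function $K_1(\mu,\cdot)$ is subdifferentiable outside a rectifiable set $S_\mu$.
\end{enumerate}
No uniformity with respect to $\mu$ is required in (H9).

\section{Preliminary results}\label{sec:prelim}

Extend $k$ to $\R_+\times\R^d$ preserving (H4) and (H5). The \emph{penalized problem} is the minimal-time problem without state constraint whose speed is $k_\epsilon=k\,(1-d_\Omega/\epsilon)_+$. We denote its value function by $\varphi_\epsilon$, and set
\[
\psi(t,x)=t+\varphi_\epsilon(t,x),\qquad U=\{d_\Omega<\epsilon/2\}.
\]
Thus $\psi$ is the optimal arrival time. The next statement gathers what we use from \cite{SM}; see Section~4.1 there, in particular Theorem~4.8, together with Propositions~3.5 and~4.16 and Corollary~4.26.

\begin{proposition}\label{prop:known}
Consider $\OCP(k)$ under \textup{(H1)--(H5)}. For $\epsilon>0$ small enough, there exist $L,c>0$ with the following properties.
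\begin{enumerate}
\item For initial positions in $\bar\Omega$, the penalized problem and $\OCP(k)$ have the same value and the same optimal trajectories.
\item The function $\psi$ is Lipschitz continuous on $\R_+\times\bar U$. It is nondecreasing along admissible curves of the penalized problem, and constant along optimal ones until arrival.
\item The penalized problem has an optimal trajectory from every point of $\R_+\times(U\setminus\Gamma)$. Between departure and arrival, every such trajectory is $\mathbf C^1$, and its control is $L$-Lipschitz with values in the unit sphere.
\item Let $\gamma\in\Opt(k,0,x_0)$ have control $u$, and let $0<t<\varphi(0,x_0)$. Every optimal trajectory from $(t,\gamma(t))$ has initial control $u(t)=-\widehat{\nabla\varphi}(t,\gamma(t))$.
\item $\psi(t+h,x)\ge\psi(t,x)+ch$ for $t,h\ge0$ and $x\in\bar\Omega$.
\end{enumerate}
\end{proposition}

Until the end of Section~\ref{sec:MFG}, we fix such an $\epsilon$ and write $k$ for $k_\epsilon$, which changes nothing on $\bar\Omega$. We increase $L$ so that every $k(t,\cdot)$ is $L$-Lipschitz.

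We first show that only one derivative of $\psi$ can be missing along an optimal trajectory. This is a Lipschitz counterpart of the description of the superdifferential in \cite[Section~4.4]{MS}.

\begin{lemma}\label{lem:one}
Consider $\OCP(k)$ under \textup{(H1)--(H5)}. Let $\gamma\in\Opt(k,0,x_0)$ have control $u$, and let $0<t<\varphi(0,x_0)$, $x=\gamma(t)$, and $v\in\R^d$.
\begin{enumerate}
\item If $v\cdot u(t)=0$, then $\partial_v\psi(t,x)=0$.
\item If $v\cdot u(t)\ne0$ and $\partial_v\psi(t,x)$ exists, then $\psi$ is differentiable at $(t,x)$, and
\[
(\partial_t\psi,\nabla\psi)(t,x)=\lambda\,(k(t,x),-u(t)),\qquad\text{where }\lambda=-\frac{\partial_v\psi(t,x)}{v\cdot u(t)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(t',x')$ be a differentiability point of $\psi$ close to $(t,x)$, and let $u'$ be the initial control of a penalized optimal trajectory from it. By Proposition~\ref{prop:known}(b), at this point $\partial_t\psi+k\nabla\psi\cdot w\ge0$ for all $|w|\le1$, with equality for $w=u'$. Hence $(\partial_t\psi,\nabla\psi)=|\nabla\psi|\,(k,-u')$ there.

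Moreover, $u'\to u(t)$ as $(t',x')\to(t,x)$. Indeed, by Proposition~\ref{prop:known}(c), the trajectories and their controls converge uniformly along subsequences. Every limit is optimal from $(t,x)$ because $\psi$ is continuous, and Proposition~\ref{prop:known}(a),(d) applies.

Set $N=(k(t,x),-u(t))$. We have shown that the component of $(\partial_t\psi,\nabla\psi)$ orthogonal to $N$ is essentially bounded by $o(1)$ on balls shrinking to $(t,x)$. By mollification,
\[
\psi(P)-\psi(P')=o(|P-P'|)\qquad\text{as }P,P'\to(t,x)\text{ with }P-P'\perp N .
\]
This gives (a). For (b), decompose an increment in $\R\times\R^d$ as a multiple of $(0,v)$ plus a vector orthogonal to $N$.
\end{proof}

The next lemma serves to check (H9) in the plane. It is of a classical type (see \cite{Z} for convex functions), and we include a proof.

\begin{lemma}\label{lem:onesided}
Let $f:\R^2\to\R$ be Lipschitz continuous. The set of points at which $f$ has one-sided derivatives but is not differentiable is rectifiable.
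\end{lemma}

\begin{proof}
We may assume that $f$ is $1$-Lipschitz. At such a point $x$, the one-sided derivative is a continuous nonlinear function of the direction, so it is not additive on $\mathbb Q^2$. Thus there are $v_1\neq0$, $v_2$, and $v_3=v_1+v_2$ in $\mathbb Q^2$, and rationals $c_1,c_2,c_3$ and $\delta,h_0>0$, such that $|c_3-c_1-c_2|>5\delta$ and
\[
|f(x+hv_i)-f(x)-hc_i|\le\delta h\qquad(0<h<h_0,\ i=1,2,3).
\]
Fix one of the countably many choices of these parameters, and let $F$ be the set of points $x$ satisfying these inequalities. Suppose that $x,x'\in F$ and $|x'-x-hv_1|\le\delta h$ for some $h\in(0,h_0)$. Adding the increments of $f$ along $x$, $x+hv_1$, $x'$, $x'+hv_2$, $x+hv_3$ gives $|c_3-c_1-c_2|\le5\delta$, a contradiction. Hence every subset of $F$ of small diameter lies on a Lipschitz graph over $v_1^\perp$.
\end{proof}

\section{Propagation of differentiability}\label{sec:prop}

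Let $\gamma$ be an optimal trajectory with control $u$. We consider the following condition at a time $t$: there exist $v\in\R^d$ and $q\in\R$ such that
\begin{equation}\label{eq:T}
v\cdot u(t)\ne0\quad\text{and}\quad k(t,\gamma(t)+rv)\ge k(t,\gamma(t))+qr+o(r)\ \text{ as }r\to0 .
\end{equation}
Here $r$ takes both signs. If $\gamma(t)\in\partial\Omega$ and $v$ is tangent to $\partial\Omega$, the condition depends only on the values of $k$ in $\bar\Omega$.

\begin{theorem}\label{thm:prop}
Consider $\OCP(k)$ under \textup{(H1)--(H5)}. Let $x_0\in\Omega\setminus\Gamma$, $T=\varphi(0,x_0)$, and $\gamma\in\Opt(k,0,x_0)$. Assume that $\varphi(0,\cdot)$ is differentiable at $x_0$ and that \eqref{eq:T} holds for almost every $t\in(0,T)$. Then, for every $t\in(0,T)$, $\varphi$ is differentiable at $(t,\gamma(t))$ and $\nabla\varphi(t,\gamma(t))\ne0$.
\end{theorem}

\begin{proof}
Fix $t_1\in(0,T)$, and set $k_\gamma(t)=k(t,\gamma(t))$ and
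\[
\Delta(\rho)=\frac{T-\psi(t_1,\gamma(t_1)+\rho u(t_1))}{\rho}.
\]
This quotient is bounded for small $\rho\neq0$. By Lemma~\ref{lem:one}(b), it suffices to show that it has a positive limit as $\rho\to0$. We do so by constructing an admissible curve through $\gamma(t_1)+\rho u(t_1)$ that stays close to $\gamma$ on all of $[0,T]$.

\medskip
\noindent\emph{Step 1: Choice of a direction field.}
We normalize \eqref{eq:T} by $v\cdot u(t)=1$. The triples $(t,v,q)$ satisfying it form a Borel set, so there is a Lebesgue measurable selection $(v(t),q(t))$ \cite[Theorems~18.1 and~21.10]{K}. Note that $|q|\le L|v|$.

Fix $\delta>0$. Choose a measurable set $E\subset[0,T]$ on which $v$ is defined and bounded, with $L\,|[0,T]\setminus E|<\delta/2$. Redefine $(v,q)=(u,0)$ outside $E$. There is a Lipschitz function $w:[0,T]\to\R^d$ such that
\[
w\cdot u=1,\qquad w=u\text{ at }0,\ t_1,\text{ and }T,\qquad 2L\int_0^T|w-v|\,dt<\frac\delta2 .
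\]
Indeed, approximate $v-u$ in $L^1$ by a smooth function $\hat w$ vanishing at these three times, and take $w=u+\hat w-(\hat w\cdot u)u$.

\medskip
\noindent\emph{Step 2: The perturbed curve.}
For a constant $C\ge1$, consider the scalar equation
\begin{equation}\label{eq:r}
\dot r=r\,w\cdot\dot u+\min\{k(t,\gamma+rw)-k_\gamma,\ qr\}-Cr^2,\qquad r(t_1)=\rho .
\end{equation}
Its right-hand side is measurable in $t$ and locally Lipschitz in $r$, uniformly in $t$. For $|r|\le1/C$, it is bounded by $C_0|r|$ with $C_0$ independent of $C$. Thus, for small $\rho\ne0$, the solution exists on $[0,T]$, has the sign of $\rho$, and is $O(\rho)$. Also $|\dot rw+r\dot w|\le C_1|r|$, with $C_1$ independent of $C$. We take $C\ge C_1^2/(2K_{\min})$.

Set $\beta=\gamma+rw$. Using $|\xi|\le(k_\gamma^2+|\xi|^2)/(2k_\gamma)$ and $\dot w\cdot u=-w\cdot\dot u$, we get
\[
|\dot\beta|\le k_\gamma+u\cdot(\dot rw+r\dot w)+Cr^2=k_\gamma+\dot r-r\,w\cdot\dot u+Cr^2\le k(t,\beta).
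\]
Hence $\beta$ is admissible for the penalized problem.

By \eqref{eq:r},
\[
\Bigl|\frac{\dot r}r-v\cdot\dot u-q\Bigr|\le2L|w-v|+\frac{\bigl(k_\gamma+qr-k(t,\gamma+rv)\bigr)_+}{|r|}+C|r| .
\]
The middle term on the right is uniformly bounded. It tends to $0$ on $E$ as $\rho\to0$, and it is at most $L$ outside $E$. So the integral of the left-hand side over $[0,T]$ is at most $\delta$ for small $\rho$. With $\Lambda(t)=\exp\int_{t_1}^t(v\cdot\dot u+q)$, this gives
\begin{equation}\label{eq:ratio}
e^{-\delta}\Lambda(t)\le r(t)/\rho\le e^{\delta}\Lambda(t)\qquad\text{for }t\in[0,T].
\end{equation}

\medskip
\noindent\emph{Step 3: Comparison at the two ends.}
Let $A=-\nabla\varphi(0,x_0)\cdot u(0)$. Then $\psi(0,\beta(0))=T-Ar(0)+o(\rho)$.

Extend $\beta$ beyond $T$ with the constant control $u(T)$, and set $T'=T-r(T)/k_\gamma(T)$. We have $\beta(T)=\gamma(T)+r(T)u(T)$, and $\dot\beta=k_\gamma(T)u(T)+o(1)$ between $T$ and $T'$. Therefore $\beta(T')=\gamma(T)+o(\rho)$. Since $\gamma(T)\in\Gamma$, it follows that $\psi(T',\beta(T'))=T'+o(\rho)$. As $\psi$ is nondecreasing along $\beta$, we obtain
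\[
\frac{r(T)}{k_\gamma(T)}+o(\rho)\le\rho\,\Delta(\rho)\le Ar(0)+o(\rho).
\]
Taking $\rho>0$ shows that $A>0$. Set $\alpha=A\Lambda(0)$ and $\alpha'=\Lambda(T)/k_\gamma(T)$, and let $\Delta_\pm$ be any cluster values of $\Delta(\rho)$ as $\rho\to0^\pm$. By \eqref{eq:ratio},
\[
e^{-\delta}\alpha'\le\Delta_+\le e^\delta\alpha,\qquad e^{-\delta}\alpha\le\Delta_-\le e^\delta\alpha' .
\]
Thus $\Delta_\pm>0$ and $e^{-2\delta}\le\Delta_+/\Delta_-\le e^{2\delta}$. The function $\Delta$ does not depend on $\delta$, so all its cluster values coincide.
\end{proof}

\section{The MFG system}\label{sec:MFG}

The measure $m_t$ may be very singular, but agents with different arrival times cannot meet outside $\Gamma$. The next lemma uses this to show that the crowd does not charge the points where a curve is tangent to the level sets of $\psi$.

\begin{lemma}\label{lem:curves}
Consider an equilibrium $Q$ of $\MFG(K)$ under \textup{(H1)--(H3)} and \textup{(H6)--(H8)}. Let $t>0$ and let $S$ be rectifiable. For $Q$-almost every $\gamma$ such that $\gamma(t)\in S\setminus\Gamma$, there exists $v$ with $v\cdot u(t)\ne0$ such that $\partial_vk(t,\gamma(t))$ and $\partial_v\psi(t,\gamma(t))$ both exist.
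\end{lemma}

\begin{proof}
If $x_0\in\Omega\setminus\Gamma$ and $\gamma\in\Opt(k,0,x_0)$, Proposition~\ref{prop:known}(b),(e) gives $\varphi(0,\gamma(h))\le\varphi(0,x_0)-ch$ for small $h>0$. Hence $\nabla\varphi(0,\cdot)\ne0$ almost everywhere in $\Omega\setminus\Gamma$. By the coarea formula, the preimage in $\Omega\setminus\Gamma$ of a null set $\mathcal N\subset\R$ under $\varphi(0,\cdot)$ is null. Since $\psi(t,\gamma(t))=\varphi(0,\gamma(0))$ before arrival, (H8) yields
\begin{equation}\label{eq:null}
Q\bigl(\{\gamma:\gamma(t)\notin\Gamma,\ \psi(t,\gamma(t))\in\mathcal N\}\bigr)=0 .
\end{equation}
The Lipschitz function $\psi(t,\cdot)$ maps $\mathcal H^1$-null sets to null sets. We may therefore assume that $S$ is the image of one Lipschitz curve $\xi:[0,1]\to U$.

Let $J$ be the set of $s\in(0,1)$ at which $\xi$, $k(t,\xi(\cdot))$, and $\psi(t,\xi(\cdot))$ are differentiable, the last one with nonzero derivative. By the one-dimensional area formula, $\psi(t,\xi([0,1]\setminus J))$ is null. By \eqref{eq:null}, almost every trajectory under consideration thus satisfies $\gamma(t)=\xi(s)$ for some $s\in J$. Take $v=\dot\xi(s)$. Both directional derivatives exist by Lipschitz continuity, and $\partial_v\psi(t,\gamma(t))\ne0$. Lemma~\ref{lem:one}(a) gives $v\cdot u(t)\ne0$.
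\end{proof}

We can now prove our main positive result.

\begin{theorem}\label{thm:main}
Consider an equilibrium $Q$ of $\MFG(K)$ under \textup{(H1)--(H3)} and \textup{(H6)--(H8)}. For $t>0$, let $\Sigma_t$ be the set of $x\in\bar\Omega\setminus\Gamma$ such that $\varphi$ is not differentiable at $(t,x)$.
\begin{enumerate}
\item For every $t>0$ and every rectifiable set $S$, we have $m_t(\Sigma_t\cap S)=0$.
\item Assume also \textup{(H9)}. Then, for $Q$-almost every $\gamma$ and every $t\in(0,\varphi(0,\gamma(0)))$, $\varphi$ is differentiable at $(t,\gamma(t))$, with $\nabla\varphi(t,\gamma(t))\ne0$. In particular, for every $t>0$, we have $m_t(\Sigma_t)=0$, and the identities
\[
\widehat{\nabla\varphi}=\frac{\nabla\varphi}{|\nabla\varphi|},\qquad-\partial_t\varphi+K(m_t,x)|\nabla\varphi|=1
\]
hold $m_t$-almost everywhere in $\bar\Omega\setminus\Gamma$, while $\nabla\varphi\cdot\mathbf n=0$ holds $m_t$-almost everywhere on $\partial\Omega\setminus\Gamma$. Equation~\eqref{eq:CE} holds, with the classical gradient, in the sense of distributions in $(0,+\infty)\times(\bar\Omega\setminus\Gamma)$.
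\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:curves} and~\ref{lem:one}(b).

For (b), consider the pairs $(t,\gamma)$ with $\gamma$ optimal and $0<t<\varphi(0,\gamma(0))$. Let $\mathcal B$ be the set of those for which \eqref{eq:T} fails. It is coanalytic, hence measurable for the completion of $dt\otimes Q$ \cite[Theorem~21.10]{K}. Let $\mathcal B_0$ be the Borel set of pairs such that $a\circ\gamma$ is not differentiable at $t$. It is null, since $a\circ\gamma$ is Lipschitz continuous.

Fix $t>0$, and let $(t,\gamma)$ be a pair outside $\mathcal B_0$. If $\gamma(t)\notin S_{m_t}$, then (H9) gives, for some $q$,
\[
k(t,\gamma(t+h))=a(\gamma(t+h))\,K_1(m_t,\gamma(t+h))\ge k(t,\gamma(t))+qh+o(h).
\]
As $\gamma(t+h)=\gamma(t)+h\dot\gamma(t)+o(h)$, condition \eqref{eq:T} holds with $v=\dot\gamma(t)$. For almost every $\gamma$ with $\gamma(t)\in S_{m_t}\setminus\Gamma$, it holds by Lemma~\ref{lem:curves}. Thus every time section of $\mathcal B\setminus\mathcal B_0$ is $Q$-null.

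By Fubini's theorem, $Q$-almost every $\gamma$ satisfies \eqref{eq:T} at almost every time before arrival. By (H8) and Rademacher's theorem, almost every agent starting outside $\Gamma$ starts at an interior differentiability point of $\varphi(0,\cdot)$. Theorem~\ref{thm:prop} now gives the first assertion.

The two identities follow from Lemma~\ref{lem:one}(b) and Proposition~\ref{prop:known}(d). If $\gamma(t)\in\partial\Omega\setminus\Gamma$ and $t>0$, then $u(t)\cdot\mathbf n=0$, because $\gamma$ is differentiable at $t$ and stays in $\bar\Omega$. Finally, $\dot\gamma=-k\nabla\varphi/|\nabla\varphi|$ before arrival for almost every $\gamma$. Differentiating a test function along $\gamma$ and integrating against $dt\otimes Q$ gives \eqref{eq:CE}.
\end{proof}

\begin{corollary}\label{cor:conv}
Consider $\MFG(K)$ under \textup{(H1)--(H3)} and \textup{(H6)--(H8)}. The conclusions of Theorem~\textup{\ref{thm:main}(b)} hold for every equilibrium in each of the following cases.
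\begin{enumerate}
\item $d=2$, and every $K(\mu,\cdot)$ has one-sided derivatives $\mathcal H^1$-almost everywhere in $\Omega$.
\item $K$ is given by \eqref{eq:conv}, with $a>0$, $g$, and $\chi$ Lipschitz and $\eta$ continuous. Moreover, either $g$ and $\chi$ are differentiable everywhere, or $d=2$ and they have one-sided derivatives everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), (H9) follows from Lemma~\ref{lem:onesided}, since $\partial\Omega$ is rectifiable. In (b), differentiability and existence of one-sided derivatives pass from $g$ and $\chi$ to $K_1=K/a$, by dominated convergence and the chain rule. In the second case we use Lemma~\ref{lem:onesided} again.
\end{proof}

For instance, in the plane one may take a piecewise affine speed--density relation $g$, the kernel $\chi(x)=(1-|x|)_+$, and any positive Lipschitz terrain $a$.

\section{Counterexamples}\label{sec:ex}

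All our examples share one geometry. The crowd first merges into a single file and then spreads over a continuum of parallel lanes, all equally fast. An agent's lane can thus be any Borel function of their position in the file. We make the agents adopt a fractal formation, and we reduce the speed outside it.

\subsection{A terrain with equivalent lanes}\label{sec:terrain}

Let $d\ge2$. Let $V:\R\to[0,1]$ be even and smooth on $[0,+\infty)$, with $V(0)=0$ and $V(r)\ge\min\{|r|,1\}$. Let $\zeta$ be smooth and nondecreasing, with $\zeta(r)=\pm1$ for $\pm r\ge1$. Set $p^\pm=(\pm60,20,\dots,20)$ and
\begin{gather*}
b(x)=\sum_{i=2}^d\int_0^{|x_i|}\sqrt{V(r)}\,dr,\qquad\sigma(x)=\frac{x_1+\zeta(x_1)b(x)}{\sqrt d}+\sigma_0,\\
a(x)=\sqrt d\,\Bigl(1+\bigl(1+M\zeta'(x_1)\bigr)\sum_{i=2}^dV(x_i)\Bigr)^{-1/2},
\end{gather*}
where $\sigma_0$ is such that $\sigma(p^-)=1/2$ and $M>0$ is chosen below. The function $\sigma$ is $\mathbf C^1$, and
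\[
d\,|\nabla\sigma|^2=(1+\zeta'b)^2+\zeta^2\sum_{i=2}^dV(x_i).
\]
Hence $a|\nabla\sigma|=1$ on the $x_1$-axis and on $\{|x_1|\ge1\}$. On bounded sets, $b$ is bounded by a multiple of $\sum_iV(x_i)$. Once a bounded domain $\Omega$ is given, we can therefore choose $M$ so that
\begin{equation}\label{eq:calib}
a|\nabla\sigma|\le1\qquad\text{on }\bar\Omega .
\end{equation}

Let $\e=(1,\dots,1)/\sqrt d$. We also use the orthonormal coordinates $(z,y)$ defined by $x=p^++z\e+y$, with $y\in\e^\perp\simeq\R^{d-1}$. Set
\[
Z=\{|z|\le10,\ |y|\le10\},\qquad\Gamma=\{z=10,\ |y|\le2\},\qquad t_*=\sigma(p^+),\qquad T_*=t_*+10 .
\]
On the open set $\{\min_ix_i>1\}$, which contains $Z$, we have $a=1$ and $\sigma=t_*+z$.

We next describe some integral curves of $\nabla\sigma/|\nabla\sigma|^2$ with $x_i\ge0$ for $i\ge2$. In $\{\pm x_1\ge1\}$ they solve $dx_i/dx_1=\pm\sqrt{V(x_i)}$, and $\int_0^rV^{-1/2}\le1+r$. So the curve leaving a point $x_0\in\bar B(p^-,1/4)$ reaches the axis before $x_1=-1$. Likewise, the curve arriving at $(10,y)\in\Gamma$, followed backward, reaches the axis before $x_1=1$. Joining them along the axis and stopping at $\Gamma$, we obtain a curve $\gamma_{x_0,y}$, which we call a \emph{ray}. It depends continuously on $(x_0,y)$ and does not depend on $M$. Until arrival it has speed $a$ and, with $s=\sigma(x_0)\in[1/4,3/4]$,
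\begin{equation}\label{eq:ray}
\sigma(\gamma_{x_0,y}(t))=s+t,\qquad\gamma_{x_0,y}(t)=(s+t-t_*,y)\quad\text{if }|s+t-t_*|\le10 .
\end{equation}

Let $m_0$ be a probability measure with smooth density supported in $\bar B(p^-,1/4)$. Let $\Omega$ be a smooth bounded convex domain that contains $Z\cup\bar B(p^-,1/4)$ and whose closure contains all rays. When $d=2$, we take $\Omega\subset\{x_2>0\}$ with a long flat wall on the axis. Then the rays merge along this wall, and $a\in\mathbf C^\infty(\bar\Omega)$.

This geometry already shows that, with state constraints, the assumption on $x_0$ in Theorem~\ref{thm:prop} is needed even for smooth speeds.

\begin{proposition}\label{prop:wall}
For $d=2$, there exist $k\in\mathbf C^\infty(\R_+\times\bar\Omega)$ satisfying \textup{(H4)} and \textup{(H5)}, and $\gamma\in\Opt(k,0,p^-)$, such that $\varphi(t,\cdot)$ is not differentiable at $\gamma(t)$ for any $t\in(0,1/4)$.
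\end{proposition}

\begin{proof}
Let $\eta$ be smooth, with values in $[0,1/2]$, supported in $B(p^+,1)$, and positive at $p^+$. Set $r=\sigma(x)-t-1/2$ and $k=a\,(1+\eta\tanh r)$. By \eqref{eq:calib}, $\dot r\le\eta\tanh r$ along admissible curves, with equality when the path of a ray is followed at full speed. The arrival time is $T_*-1/2$ minus the final value of $r$. Since the inequality $r\le0$ is preserved, $\gamma=\gamma_{p^-,0}$ is optimal, with arrival time $T_*-1/2$.

Let $0<t<1/4$ and let $x$ be close to $\gamma(t)$. Following the path of $\gamma_{x,2}$ leaves $r$ unchanged. Following that of $\gamma_{x,0}$ turns $r$ into $\lambda r+o(r)$, with $\lambda=\exp\int\eta(p^++z\e)\,dz>1$. Hence
\[
\varphi(t,x)\le\varphi(t,\gamma(t))-\max\{r,\lambda r\}+o(r),\qquad r=\sigma(x)-\sigma(\gamma(t)),
\]
which excludes differentiability.
\end{proof}

\subsection{Two formations}\label{sec:form}

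In each formation, an agent with $\sigma(x_0)=s$ is assigned a lane $Y(s)$, where $Y$ is a Borel function on $[0,1]$ with $|Y|\le2$.

\medskip
\noindent\emph{The case $d=2$.}
For $n\ge1$, set $\ell_n=10^{-3^n}$ and $h_n=\ell_n^3=\ell_{n+1}$. Let $G$ be the compact set of points
\[
\Bigl(\sum_{j\ge1}\omega_j10^{-j},\ \sum_{n\ge1}\omega_{3^{n+1}}\,\ell_n\Bigr),\qquad\omega\in\{0,\dots,9\}^{\mathbb N}.
\]
Choosing a decimal expansion of $s$ in a Borel way defines $Y(s)$ with $(s,Y(s))\in G$. Fixing the first $3^{n+1}$ digits covers $G$ by $1/h_n$ rectangles of size $h_n\times10h_n$, so $\mathcal H^1(G)<+\infty$.

The next lemma finds holes near every point of $G-G$, which contains $G$. What matters is that their width $\ell_n$ is much larger than $\sqrt{h_n}$.

\begin{lemma}\label{lem:holes}
Let $R_n=[4h_n,5h_n]\times[-\ell_n/4,\ell_n/4]$. For every $P\in G-G$ and $n\ge1$, we have $d_{G-G}\ge h_n$ on $P+R_n$.
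\end{lemma}

\begin{proof}
For each $(s,y)\in G-G$ there are integers $\beta_j\in[-9,9]$ such that $y=\sum_j\beta_j\ell_j$ and $s/h_j\in\beta_j+[-1,1]+10\mathbb Z$ for every $j$. Let $P=(s,y)$, and suppose that $(s',y')\in G-G$, with integers $\beta'_j$, is at distance less than $h_n$ from $P+R_n$. Then $|y'-y|<\ell_n/2$ and $(s'-s)/h_n\in(3,6)$. Since $\ell_j-18\sum_{i>j}\ell_i>\ell_j/2$, the first inequality forces $\beta_j'=\beta_j$ for $j\le n$. Thus $(s'-s)/h_n\in[-2,2]+10\mathbb Z$, a contradiction.
\end{proof}

\noindent\emph{The case $d\ge3$.}
We use a function whose critical values fill an interval, as in \cite{W}. Let $S_0,\dots,S_3$ be homotheties of ratio $2/5$ mapping $[0,1]^2$ onto disjoint squares in $(0,1)^2$. Let $f_0\in\mathbf C_c^\infty((0,1)^2)$ be equal to $j/4$ near $S_j([0,1]^2)$. With $S_\omega=S_{\omega_1}\circ\dots\circ S_{\omega_n}$, set
\[
f=\sum_{n\ge0}4^{-n}\sum_{\omega\in\{0,1,2,3\}^n}f_0\circ S_\omega^{-1}.
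\]
The gradients of the summands have pairwise disjoint supports. Level $n$ contributes $O((5/8)^n)$ to the $\mathbf C^1$ norm of $f$, and $O((125/128)^n)$ to that of $|\nabla f|^2$. So both functions are $\mathbf C^1$.

For $s=\sum_n\omega_n4^{-n}$, with the expansion chosen in a Borel way, let $Y(s)$ be the point common to the squares $S_{\omega_1\dots\omega_n}([0,1]^2)$. Then
\[
f(Y(s))=s,\qquad\nabla f(Y(s))=0 .
\]
If $d>3$, we let $f$ depend on the first two coordinates of $y$ only, and complete $Y(s)$ with zeros.

\medskip
We now show that an agent placed slightly ahead of either formation loses a fixed fraction of their lead, even if they change lanes. On $\{\sigma\le T_*\}$, define the \emph{delay}
\[
\D(t,x)=\varphi(t,x)-(T_*-\sigma(x)).
\]
If $k\le a$ on this set, then $\D\ge0$ by \eqref{eq:calib}.

\begin{lemma}\label{lem:delay}
Let $k$ satisfy \textup{(H4)} and \textup{(H5)}, with $k\le a$ on $\{\sigma\le T_*\}$. Assume that, for some continuous $W\ge0$,
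\begin{equation}\label{eq:W}
k(t,x)\le1-W(z-t+t_*,y)\qquad\text{for }t\in[t_*,t_*+2]\text{ and }x\in Z .
\end{equation}
Let $t\in[t_*,t_*+1]$, $s_0\in[0,1]$, $|y_0|\le2$, and $x=(s_0+t-t_*,y_0)$, and assume that $\D(t,x)=0$. Assume finally that, for some $\kappa\in(0,1/2]$, one of the following holds:
\begin{enumerate}
\item $d=2$ and $W\ge\kappa h_n$ on $(s_0,y_0)+R_n$ for every $n$;
\item $d\ge3$, $W(s,y)=\kappa\bigl(|s-f(y)|+|\nabla f(y)|^2\bigr)$, and $f(y_0)=s_0$.
\end{enumerate}
Then $\varphi(t,\cdot)$ is not differentiable at $x$.
\end{lemma}

\begin{proof}
The function $\D(t,\cdot)$ has a local minimum at $x$, and $\sigma$ is affine near $x$. It therefore suffices to show that $\delta=\D(t,x+h\e)$ is not $o(h)$ as $h\to0^+$.

Let $0<h<1$ and $\gamma\in\Opt(k,t,x+h\e)$. Since $k\le1$ in $Z$, this curve stays in the interior of $Z$ during $[t,t+1]$. Write $\gamma(\tau)=(s(\tau)+\tau-t_*,y(\tau))$ on this interval. From
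\[
1+\dot s\le\sqrt{k^2-|\dot y|^2}\le k-|\dot y|^2/2
\]
we see that $s$ is nonincreasing. Moreover, $\tau-\sigma(\gamma(\tau))$ is nondecreasing until $\sigma$ reaches $T_*$. Hence
\begin{equation}\label{eq:action}
\delta\ge s(t)-s(t+1)\ge\int_t^{t+1}\Bigl(W(s,y)+\frac{|\dot y|^2}2\Bigr)d\tau .
\end{equation}

In case (a), take $h=5h_n$. If $\delta\le h_n$, then \eqref{eq:action} gives $s-s_0\in[4h_n,5h_n]$ and $|y-y_0|\le\sqrt{2h_n}\le\ell_n/4$ on $[t,t+1]$. So $W\ge\kappa h_n$ along the curve, and $\delta\ge\kappa h_n$. This inequality also holds if $\delta>h_n$.

In case (b), let $r=s-f(y)$. Then $r(t)=h$ and $|\dot r|\le-\dot s+|\nabla f(y)|^2+|\dot y|^2$. By \eqref{eq:action},
\[
h\le\int_t^{t+1}(|r|+|\dot r|)\,d\tau\le\delta+\delta/\kappa .\qedhere
\]
\end{proof}

\subsection{A game with convolution interaction}

In our first game, the formation itself creates the congestion around it.

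\begin{theorem}\label{thm:conv}
Let $d=2$, and let $\Omega$, $\Gamma$, $m_0$, and $a\in\mathbf C^\infty(\bar\Omega)$ be as in Section~\textup{\ref{sec:terrain}}. There exist a smooth decreasing function $g$, a smooth weight $\eta\ge0$, and an even, compactly supported Lipschitz kernel $\chi\ge0$ with the following properties. The function $K$ in \eqref{eq:conv} satisfies \textup{(H6)} and \textup{(H7)}. It has an equilibrium $Q$ with initial condition $m_0$ such that, for $Q$-almost every $\gamma$ and every $t\in[t_*,t_*+1]$, we have $\gamma(t)\in\Omega\setminus\Gamma$ and $\varphi(t,\cdot)$ is not differentiable at $\gamma(t)$.
\end{theorem}

\begin{proof}
We work in the coordinates $(z,y)$. Take
\[
g(\rho)=\frac{1+e^{-\rho}}2,\qquad\chi(\xi)=\min\{d_{G-G}(\xi),(4-|\xi|)_+\}.
\]
Let $\eta$ be equal to $1$ on $[0,3]\times[-1,1]$ and supported in $[-4,4]\times[-2,2]$. Then (H6) and (H7) hold. Let $Q$ be the image of $m_0$ under $x_0\mapsto\gamma_{x_0,Y(\sigma(x_0))}$. The corresponding speed satisfies $k\le a$.

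We claim that $k=a$ along each of these rays. This is clear at times when none of them is in $\supp\eta$. At any other time $t$, one of them has $|s+t-t_*|\le4$, and so all of them have $|s+t-t_*|\le5$. By \eqref{eq:ray}, they all lie in $G+(t-t_*,0)$. Since $\chi=0$ on $G-G$ and $g(0)=1$, the claim follows. These rays are thus admissible, and by \eqref{eq:calib} they are optimal, with $\D=0$ along them. Hence $Q$ is an equilibrium.

Let $\nu\in\mathcal P(G)$ be the law of $(\sigma(x_0),Y(\sigma(x_0)))$ under $m_0$. For $t\in[t_*,t_*+2]$, the measure $m_t$ is the translate of $\nu$ by $(t-t_*,0)$, and $\eta=1$ on its support. So \eqref{eq:W} holds with $W=1-g(\chi*\nu)$.

Let $P\in G$. Applying Lemma~\ref{lem:holes} to $P-P'$ for every $P'\in G$, we get $\chi*\nu\ge h_n$ on $P+R_n$. Thus $W\ge h_n/4$ there, and Lemma~\ref{lem:delay}(a) concludes the proof.
\end{proof}

\begin{remark}
The factor $a$ can be removed, so that $K$ has exactly the form proposed in \cite{SM}, if half of the population starts in the target. This is compatible with (H8).

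Choose $\Omega$ containing $p^*=p^++30\e$, add $p^*$ to $\Gamma$, and average $Q$ with the Dirac mass at the constant curve $p^*$. Modify $\eta$ in $B(p^*,1)$ so that $\eta(p^*)=1$. Take a smooth Lipschitz $g$ with $g'<0$ and $\inf g>0$ whose range contains $a(\bar\Omega)$. Use the kernel $2(\chi+\chi_1)$, where $\chi_1\ge0$ is Lipschitz, vanishes on $B(0,5)$, and satisfies $\chi_1(x-p^*)=g^{-1}(a(x))$ for $x\in\bar\Omega\setminus B(p^*,10)$.

Since $\sigma>T_*$ on $B(p^*,10)$, we again have $k\le a$ on $\{\sigma\le T_*\}$, with equality along the chosen rays. Also, \eqref{eq:W} holds with $W=1-g(g^{-1}(1)+\chi*\nu)$. Lemma~\ref{lem:delay} uses nothing about the target except that $\sigma\ge T_*$ on it, so the conclusion holds for the moving half of the population.
\end{remark}

\subsection{Games in which all equilibria are singular}

Theorem~\ref{thm:conv} does not exclude that another equilibrium of the same game is better behaved. Our last result gives games where none is, and shows the limits of (H9).

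\begin{theorem}\label{thm:all}
Let $d\ge2$, and let $\Omega$, $\Gamma$, $m_0$, and $a$ be as in Section~\textup{\ref{sec:terrain}}. There exists $K=aK_1$ satisfying \textup{(H6)} and \textup{(H7)} with the following properties.
\begin{enumerate}
\item If $d=2$, every $K_1(\mu,\cdot)$ is smooth outside a compact set of finite $\mathcal H^1$ measure.
\item If $d\ge3$, every $K_1(\mu,\cdot)$ is the minimum of two $\mathbf C^1$ functions, and is $\mathbf C^1$ outside a $\mathbf C^1$ hypersurface.
\item For every equilibrium $Q$ with initial condition $m_0$, for $Q$-almost every $\gamma$, and for every $t\in[t_*,t_*+1]$, we have $\gamma(t)\in\Omega\setminus\Gamma$ and $\varphi(t,\cdot)$ is not differentiable at $\gamma(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d=2$, let $W_0$ be a regularized distance to $G$ \cite[Chapter~VI, Theorem~2]{St}. It is Lipschitz continuous, smooth outside $G$, and bounded above and below by positive multiples of $d_G$. If $d\ge3$, let $W_0(s,y)=|s-f(y)|+|\nabla f(y)|^2$. In both cases, $W_0(s,Y(s))=0$.

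Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $[t_*,t_*+2]$, and supported in $[t_*-1,t_*+3]$. Define
\begin{gather*}
\Pi(\tau,x)=\vartheta(\tau)W_0(z-\tau+t_*,y),\qquad\Theta(\mu)=\int_{\bar\Omega}\sigma\,d(\mu-m_0),\\
K_1(\mu,x)=1-\kappa\,\Pi(\Theta(\mu),x).
\end{gather*}
The mean progress $\Theta$ of the crowd will act as a clock. Let $C$ bound $\Pi$ and its Lipschitz constant on $\R\times\bar\Omega$. Choose $\kappa\in(0,1/2]$ with $\kappa C\le1/2$ and $e^{2\kappa CT_*}\le3/2$. Then (H6), (H7), (a), and (b) hold, and $a/2\le K\le a$.

Let $Q$ be an equilibrium, and set $\theta(t)=\Theta(m_t)$ and $\delta=\max_{\supp m_0}\D(0,\cdot)$. We prove that $\delta=0$. Let $\gamma$ be an optimal trajectory from $x_0\in\supp m_0$, and let $s=\sigma(x_0)$. Before arrival, $t+s-\sigma(\gamma(t))$ is nondecreasing, from $0$ to $\D(0,x_0)\le\delta$. After arrival, $\sigma(\gamma(t))-s\ge T_*-1$. Integrating with respect to $Q$, we get
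\begin{equation}\label{eq:clock}
\min\{t-\delta,T_*-1\}\le\theta(t)\le t .
\end{equation}
In particular, $|\theta(t)-t|\le\delta$ whenever $\vartheta(\theta(t))\ne0$.

Now let $\beta=\gamma_{x_0,Y(s)}$. By \eqref{eq:ray}, $\Pi(\tau,\beta(\tau))=0$ for all $\tau\ge0$. Let $\phi$ solve
\[
\dot\phi=1-\kappa\,\Pi(\theta(t),\beta(\phi)),\qquad\phi(0)=0 .
\]
Then $\beta\circ\phi$ is admissible and reaches $\Gamma$ at a time $T'\le2T_*$. The lag $l(t)=t-\phi(t)\ge0$ satisfies
\[
\dot l=\kappa\bigl[\Pi(\theta,\beta(\phi))-\Pi(\phi,\beta(\phi))\bigr]\le\kappa C(\delta+l),
\]
because $\dot l=0$ when $\vartheta(\theta)=0$, and $|\theta-\phi|\le\delta+l$ otherwise. Gr\"onwall's inequality gives $\D(0,x_0)\le l(T')\le\delta/2$. Taking the maximum over $x_0$ yields $\delta=0$.

By \eqref{eq:clock}, $\theta(t)=t$ for $t\le T_*-1$, so \eqref{eq:W} holds with $W=\kappa W_0$. Every optimal trajectory $\gamma$ from $\supp m_0$ now satisfies $\frac d{dt}\sigma(\gamma)=1$ until arrival. By \eqref{eq:calib}, this forces $k=a$ along $\gamma$, and $\dot\gamma=\e$ in a neighborhood of $Z$. Following $\gamma$ backward from its endpoint $(10,y_0)\in\Gamma$, we find, for $t\in[t_*,t_*+1]$,
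\[
\gamma(t)=(s+t-t_*,y_0),\qquad\D(t,\gamma(t))=0,\qquad W_0(s,y_0)=0 .
\]
If $d\ge3$, Lemma~\ref{lem:delay}(b) applies. If $d=2$, then $(s,y_0)\in G$ and $d_G\ge d_{G-G}$. By Lemma~\ref{lem:holes}, Lemma~\ref{lem:delay}(a) applies, possibly with a smaller constant.
\end{proof}

\begin{remark}
For $d\ge3$, the functions $K(\mu,\cdot)$ in Theorem~\ref{thm:all} have one-sided derivatives everywhere. So Corollary~\ref{cor:conv}(a) fails in every dimension larger than two. The sign of the kink matters: if each $K_1(\mu,\cdot)$ is a maximum of finitely many $\mathbf C^1$ functions, then (H9) holds in every dimension.
\end{remark}

\begin{remark}
At the points found in Theorems~\ref{thm:conv} and~\ref{thm:all}, $\varphi(t,\cdot)$ is touched from below by the affine function $T_*-\sigma$ without being differentiable. Its superdifferential is therefore empty there, and $\varphi$ is not locally semiconcave for any modulus.

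In these two theorems, the wall only serves to make $a$ smooth. The proofs are unchanged if $\Omega$ is a ball so large that no optimal trajectory under consideration reaches its boundary. Thus, for Lipschitz speeds, semiconcavity and differentiability along optimal trajectories also fail without state constraints, which is the setting of the questions in \cite[Section~4.2]{SMmulti}.
\end{remark}

\end{document}
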